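\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Fcl}{\mathcal F_{\mu,L}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\heta}{\hat\eta}
\DeclareMathOperator{\Diag}{Diag}

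\title{One Auxiliary Vector Is Not Enough: Accelerated Nonadaptive First-Order Methods with Small Gradients at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard accelerated first-order methods store one auxiliary vector besides the iterate. Vernimmen, Glineur, Goujaud and Taylor recently showed that, on smooth strongly convex functions with condition number $\kappa$, this memory suffices to reduce the distance to the minimizer optimally at every horizon. Among nonadaptive methods, it also suffices to reduce the gradient norm optimally at one prescribed horizon. We show that it does not suffice for the gradient norm at every horizon, even up to constant factors.

We consider deterministic nonadaptive recurrences with arbitrary real, time-varying coefficients, which form an output from their current state after each gradient evaluation. Fix $K$ and let $\kappa$ be large. We prove that if a method with one auxiliary vector is guaranteed to halve the gradient norm at a horizon $N\le K\sqrt\kappa$, then, in the worst case over all dimensions, the squared gradient norms of its $N$ outputs add up to $\Omega_K(\kappa)$ times the initial one. For $K\ge13$, this order is attained with one auxiliary vector, whereas the optimal order with two or more is $\sqrt\kappa$. It follows that, for smooth convex functions, no such method with one auxiliary vector reduces the squared gradient norm at the rate $O(1/k^2)$, relative to the initial suboptimality, at every horizon $k$. Two auxiliary vectors attain this rate.

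The proof reads the multipliers of an arbitrary Performance Estimation certificate as a Markov chain, and uses this chain to exhibit a block of rank two in the method.
\end{abstract}

\newpage
{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

A linear-span first-order method may combine all past gradients at each step, but the best known methods make little use of this freedom. Nesterov's method \cite{nesterov}, the Optimized Gradient Method (OGM) \cite{ogm}, its counterpart OGM-G for the gradient norm \cite{ogmg}, the Triple Momentum Method (TMM) \cite{tmm} and the Information-Theoretic Exact Method (ITEM) \cite{item} each keep a single vector besides the iterate. Vernimmen, Glineur, Goujaud and Taylor \cite{vggt} call such methods \emph{memory-one}, and compute the memory of any nonadaptive method from the ranks of blocks of its coefficient matrix. They point out that many optimal methods have memory one, although almost no coefficient matrix does. We ask whether a second auxiliary vector can improve the \emph{order} of a natural worst-case guarantee.

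Their results suggest where to look. Let $\Fcl$ be the class of $L$-smooth, $\mu$-strongly convex functions, with $0<\mu<L$, and let $\kappa:=L/\mu$, $q:=1/\kappa$ and $\rho:=1-\sqrt q$. For the distance to the minimizer relative to the initial gradient norm, a single run of the memory-one method TMM-GD is minimax optimal at every horizon \cite[Corollary~4.8]{vggt}. For the final gradient norm relative to the initial one, there are two memory-one methods, each with a drawback. ITEM-GG \cite{shuwang,vggt} halves the gradient norm in $O(\sqrt\kappa)$ steps, but its guarantee says nothing about a run that is interrupted. TMM-GG has a guarantee at every horizon,
\begin{equation}\label{eq:tmmgg}
\norm{\nabla f(x_k)}^2\le\kappa\,\rho^{2k}\,\norm{\nabla f(x_0)}^2,
\end{equation}
but the factor $\kappa$ is attained \cite[Theorem~5.6]{vggt}. Returning a different point formed from the same state improves this factor by a constant \cite[Theorem~5.7]{vggt}.

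One may hope to remove the factor altogether with time-varying coefficients and a better output rule, perhaps at a slower rate that is still accelerated. We prove that this cannot be done with memory one, and that it can with memory two. Informally, an accelerating method must let recent gradients act independently on its position and on its velocity, and this occupies both of its vectors. An output whose gradient is guaranteed to be small must be nearly insensitive to these gradients, so it has to be kept in a third vector.

Our contributions are the following. They concern deterministic nonadaptive methods, whose output $y_k$ after $k$ gradient evaluations need not be a query point. Worst cases are taken over all dimensions.
\begin{enumerate}
\item \textbf{A separation between memory one and memory two (Sections~\ref{sec:main} and~\ref{sec:proof}).} Fix $K\ge13$, and consider the methods that are guaranteed to halve the gradient norm at a horizon $N\le K\sqrt\kappa$. As $\kappa\to\infty$, the optimal worst case of $\sum_{k=1}^N\norm{\nabla f(y_k)}^2/\norm{\nabla f(x_0)}^2$ has order $\kappa$ with memory one, and order $\sqrt\kappa$ with any larger memory. The lower bound makes no assumption on the signs or the sizes of the coefficients.

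\item \textbf{Limits on anytime guarantees (Section~\ref{sec:consequences}).} No memory-one method satisfies~\eqref{eq:tmmgg} at its outputs with $\kappa\rho^{2k}$ replaced by $Ce^{-ak/\sqrt\kappa}$, for fixed $C,a>0$ and large $\kappa$. For smooth convex functions, no memory-one method attains the order of the OGM-G guarantee at every horizon. Memory two achieves both.

\item \textbf{Local structure of arbitrary certificates (Sections~\ref{sec:cert} and~\ref{sec:local}).} For a method of any memory, we show how to pass from a Performance Estimation certificate, with no assumption on the pattern of its multipliers, to the response of the method to inputs that last a bounded number of steps. This is what lets a constraint on the memory enter a lower bound.
\end{enumerate}

Table~\ref{tab:summary} collects the results, and Remark~\ref{rem:limits} lists what they leave open.

\begin{table}[ht]
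\caption{Best worst-case values of nonadaptive methods as $\kappa\to\infty$, with $R_k:=\norm{\nabla f(y_k)}^2/\norm{\nabla f(x_0)}^2$. Halving means that $R_N\le1/4$ on $\Fcl$ at a horizon $N\le K\sqrt\kappa$, where $K\ge13$ is fixed.}
\label{tab:summary}
\centering\small
\medskip
\begin{tabular}{@{}llccl@{}}
\toprule
Criterion & Methods & Memory one & Memory $r\ge2$ & Source\\
\midrule
$\sum_{k\le N}R_k$ & halving & $\Theta_K(\kappa)$ & $\Theta(\sqrt\kappa)$ & Cor.~\ref{cor:orders}\\[3pt]
$\max_{k\le N}R_k$ & halving & $\Omega_K(\sqrt\kappa)$, at most $\kappa$ & at most $1$ & Cor.~\ref{cor:anytime}, Props.~\ref{prop:one}, \ref{prop:two}\\[3pt]
$\sum_{k\ge1}R_k$ & all & $\omega(\sqrt\kappa)$, $O(\kappa^{0.79})$ & $\Theta(\sqrt\kappa)$ & Cor.~\ref{cor:anytime}, Rem.~\ref{rem:limits}\\
\bottomrule
\end{tabular}
\end{table}

Two earlier results on the gradient norm are closest to ours. By \cite[Corollary~5.5]{vggt}, no nonadaptive method is \emph{exactly} optimal at two horizons $N_1,N_2\ge2$. For smooth convex functions, Vernimmen and Glineur \cite{vg}, addressing a conjecture of Diakonikolas and Wang \cite{dw}, show that the gradient norm at the \emph{last query point} of a nonadaptive method cannot decrease at an accelerated rate at every horizon. They also show that returning an earlier iterate restores the rate $O(1/k^2)$. These lower bounds hold for every memory. The first does not exclude the optimal order, and the second does not cover separate outputs. For separate outputs, we determine the least memory with which the optimal order can be reached.

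This work also relates to lower bounds for particular recurrences. Ma and Chen \cite{machen} showed that gradient descent with predetermined nonnegative step sizes cannot reach the accelerated rate. The optimal exponents were then found by Ye and Liu \cite{yeliu,liuye}, and the optimal orders for real step sizes by Jeong and Hong \cite{jeonghong}. Tsai et al.\ \cite{tsai} treat the gradient norm of gradient descent at every horizon, and Ma and Zhang \cite{mazhang} treat the heavy-ball method with nonnegative step sizes and momenta in $[0,1)$. These works construct hard functions for their recurrences. The memory-one methods include all these recurrences, as well as the optimal methods above, and we argue on certificates instead. Lower bounds for algorithms with a limited number of bits \cite{marsden} concern a different model, in which the number of queries is compared with the dimension.

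Our proof uses Performance Estimation \cite{dt,thg}. It starts from the triangular factorization of the multipliers of Grimmer, Jo and Park \cite{gjp}, which appears as a backward elimination in \cite[Appendix~C.6]{vggt}. These works use it to eliminate the method from a certificate. We use it as a change of coordinates in which the method has bounded coefficients.

Three proofs are deferred to the appendices.

\section{Memory and outputs at every horizon}
\label{sec:results}

\subsection{Recurrences with outputs}

We add outputs to the general recurrences of \cite[Definition~2.1]{vggt}.

\begin{definition}[memory-$r$ method with outputs]\label{def:method}
A \emph{memory-$r$ method} starts from $x_0\in\R^d$ and $S_0=0\in\R^{d\times r}$ and computes, for $k\ge0$,
\begin{equation}\label{eq:method}
\begin{gathered}
x_{k+1}=x_k-\frac1L\bigl(S_kc_k+d_k\nabla f(x_k)\bigr),
\qquad
S_{k+1}=S_kA_k+\nabla f(x_k)b_k^\top,\\
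y_{k+1}=x_k-\frac1L\bigl(S_k\hat c_k+\hat d_k\nabla f(x_k)\bigr).
\end{gathered}
\end{equation}
The coefficients $A_k\in\R^{r\times r}$, $b_k,c_k,\hat c_k\in\R^r$ and $d_k,\hat d_k\in\R$ are fixed before the run. They may depend on $k$, $\mu$, $L$ and a planned horizon $N$, but not on $d$, $f$ or $x_0$. The points $x_k$ are the \emph{query points}, and $y_k$ is the \emph{output at horizon $k$}.
\end{definition}

The outputs may be any points $x_k-S_kc/L$ with $c\in\R^r$ fixed in advance. The definition thus covers the last iterate and the outputs $z_N$ and $z_N^G$ of \cite{vggt}. The transitions $A_k$ may be singular, so scheduled restarts are allowed.

For weights $\nu_k\ge0$, indexed by $\N=\{1,2,\dots\}$, let
\[
\G(\nu):=\sup\ \frac{\sum_k\nu_k\norm{\nabla f(y_k)}^2}{\norm{\nabla f(x_0)}^2},
\]
where the supremum is over all dimensions, all $f\in\Fcl$ and all $x_0$ with $\nabla f(x_0)\ne0$. We write $\G(Y)$ when $\nu$ is the indicator of a set $Y$ of horizons, and $\G_k:=\G(\{k\})$. Intervals of indices, such as $[1,N]$ or $(a,b]$, are sets of integers. The quantity $\G([1,N])/N$ is the worst-case expected ratio when the run is interrupted at a uniformly random horizon in $[1,N]$.

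\subsection{The separation}
\label{sec:main}

\begin{theorem}[lower bound for memory one]\label{thm:main}
For every $K\ge1$, there are $\delta>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $N\le K\sqrt\kappa$, and suppose that a memory-one method satisfies $\G(\nu)\le1/4$ for some probability vector $\nu$ on $[1,N]$. Then
\[
\G(Y)\ge\delta\kappa
\qquad\text{for every }Y\subseteq[1,N]\text{ with }|Y|\ge N-\delta\sqrt\kappa.
\]
In particular, $\G_N\le1/4$ implies $\G([1,N])\ge\delta\kappa$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

Algorithm~\ref{alg:one} shows that the order $\kappa$ cannot be increased. It is a damped variant of M-OGM-G \cite{zhou}, which is a version of OGM-G with rational coefficients, and it is analyzed with the same pattern of inequalities. The damping leaves a multiple of every squared gradient norm in the guarantee. Its parameters are
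\begin{equation}\label{eq:params}
n_k:=N+6-k,\qquad a_k:=\frac1{n_k(n_k+1)},\qquad\gamma_k:=\frac{n_k(n_k+1)(n_k-4)}2.
\end{equation}

\begin{algorithm}[ht]
\caption{A memory-one method that matches Theorem~\ref{thm:main}}
\label{alg:one}
\begin{algorithmic}[1]
\Require $x_0$, $N\ge1$ and $L$
\State $s_0\gets0$
\For{$k=0,\dots,N-1$}
\State $s_{k+1}\gets s_k+(a_{k+1}-a_k)\nabla f(x_k)$
\State $x_{k+1}\gets x_k-\bigl(\nabla f(x_k)+\gamma_{k+1}s_{k+1}\bigr)/L$ and $y_{k+1}\gets x_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[upper bound for memory one]\label{prop:one}
For every convex $L$-smooth $f$ with a minimizer $x_\star$, Algorithm~\ref{alg:one} satisfies $f(x_N)\le f(x_0)$ and
\begin{equation}\label{eq:weighted}
\sum_{k=1}^Na_k\norm{\nabla f(x_k)}^2\le2La_0\bigl(f(x_0)-f(x_\star)\bigr).
\end{equation}
On $\Fcl$, with $N=\lfloor13\sqrt\kappa\rfloor$, it has $\G_N\le1/4$ and $\G([1,N])\le\kappa$.
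\end{proposition}

\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

The memory-two method returns an earlier iterate, as in \cite[Proposition~7]{vg}. Given a method and a fixed set of \emph{checkpoints} $0=k_0<k_1<\cdots$, let the output at horizon $k$ be the query point at the last checkpoint $k_i\le k$. This costs one more stored vector, $s'_k:=L(x_{k_i}-x_k)$. Indeed, if $k+1$ is a checkpoint, then $s'_{k+1}=0$ and $y_{k+1}=x_{k+1}$. Otherwise, $s'_{k+1}=s'_k+S_kc_k+d_k\nabla f(x_k)$ and $y_{k+1}=x_k+s'_k/L$.

\begin{proposition}[larger memory]\label{prop:two}
(i) With $N=\lfloor13\sqrt\kappa\rfloor$, some memory-two method has $\G_k\le4^{-\lfloor k/N\rfloor}$ for every $k$, and hence $\G(\N)\le18\sqrt\kappa$.\\
(ii) If $\kappa\ge4$ and $1\le n\le\sqrt\kappa$, every method, of any memory, has $\G([1,n])\ge n/64$.
\end{proposition}

\begin{proof}
For (i), restart Algorithm~\ref{alg:one} from its last iterate every $N$ steps, take the restarts as checkpoints, and apply Proposition~\ref{prop:one} to each run.

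For (ii), we use the hard function of \cite[Lemma~4.5 and proof of Theorem~4.6]{vggt}. It is a function $f\in\Fcl$ with a starting point $x_0$, not its minimizer $x_\star$, such that every output $y$ of a linear-span method after at most $n$ gradient evaluations satisfies $\mu\norm{y-x_\star}\ge\frac12\rho^n\norm{\nabla f(x_0)}$. The claim follows from $\norm{\nabla f(y)}\ge\mu\norm{y-x_\star}$ and $\rho^{2n}\ge1/16$.
\end{proof}

\begin{corollary}[optimal orders]\label{cor:orders}
Fix $K\ge13$. As $\kappa\to\infty$, the infimum of $\G([1,N])$ over all $N\le K\sqrt\kappa$ and all memory-$r$ methods with $\G_N\le1/4$ is $\Theta_K(\kappa)$ for $r=1$ and $\Theta(\sqrt\kappa)$ for every $r\ge2$.
\end{corollary}

\begin{proof}
For $r=1$, combine Theorem~\ref{thm:main} with Proposition~\ref{prop:one}. For $r\ge2$, use Proposition~\ref{prop:two} with $n=\lceil\sqrt\kappa/9\rceil$. For $\kappa\ge18$, the condition $\G_N\le1/4$ forces $N\ge n$, by Lemma~\ref{lem:normal}(iii) below with no marked node.
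\end{proof}

\subsection{Consequences for anytime guarantees}
\label{sec:consequences}

\begin{corollary}[strongly convex functions]\label{cor:anytime}
(i) Under the assumptions of Theorem~\ref{thm:main}, more than $\delta\sqrt\kappa$ horizons $k\le N$ have $\G_k\ge(\delta/K)\sqrt\kappa$.\\
(ii) The infimum of $\G(\N)/\sqrt\kappa$ over all memory-one methods tends to infinity with $\kappa$.\\
(iii) For fixed $C,a>0$ and large $\kappa$, no memory-one method has $\G_k\le Ce^{-ak/\sqrt\kappa}$ for every $k$.
\end{corollary}

\begin{proof}
If (i) fails, the set $Y$ of the other horizons has $|Y|\ge N-\delta\sqrt\kappa$ and $\G(Y)<\delta\kappa$, a contradiction. For (ii), fix $B\ge1$ and suppose that $\G(\N)\le B\sqrt\kappa$. With $N=\lceil4B\sqrt\kappa\rceil$, the uniform distribution $\nu$ on $[1,N]$ has $\G(\nu)\le1/4$. For large $\kappa$, Theorem~\ref{thm:main} with $K=5B$ gives $\G(\N)\ge\delta\kappa>B\sqrt\kappa$. Finally, the bound in (iii) implies $\G(\N)\le(C/a)\sqrt\kappa$, which contradicts (ii).
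\end{proof}

\begin{corollary}[convex functions]\label{cor:convex}
Fix $L$ and a memory-one method, given by one infinite sequence of coefficients. With suprema over all dimensions, all convex $L$-smooth $f$ with a minimizer $x_\star$ and all $x_0$ that are not minimizers,
\[
\limsup_{k\to\infty}\ k^2\sup\frac{\norm{\nabla f(y_k)}^2}{L\,(f(x_0)-f(x_\star))}=\infty
\qquad\text{and}\qquad
\limsup_{k\to\infty}\ k^4\sup\frac{\norm{\nabla f(y_k)}^2}{L^2\norm{x_0-x_\star}^2}=\infty.
\]
For some memory-two method, the first limit is finite.
\end{corollary}

\begin{proof}
On $\Fcl$, we have $L(f(x_0)-f(x_\star))\le\kappa\norm{\nabla f(x_0)}^2$ and $L\norm{x_0-x_\star}\le\kappa\norm{\nabla f(x_0)}$. If one of the limits is finite, there are therefore $B\ge1$, $p\in\{1,2\}$ and $\bar k$ such that $\G_k\le B(\kappa/k^2)^p$ for all $k\ge\bar k$ and all $\kappa$. Take $K=3\sqrt B$, $N=\lfloor K\sqrt\kappa\rfloor$ and $Y=\{k\le N:k>\delta\sqrt\kappa\}$. For large $\kappa$, we get $\G_N\le1/4$ and $\G(Y)\le KB\delta^{-2p}\sqrt\kappa<\delta\kappa$, against Theorem~\ref{thm:main}.

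For memory two, run Algorithm~\ref{alg:one} with the horizons $1,2,4,\dots$, each run starting where the previous one ends, and take the ends of the runs as checkpoints. The values of $f$ at the checkpoints do not increase. At horizon $k$, the last completed run has length greater than $k/4$, so~\eqref{eq:weighted} bounds the first supremum by $O(1/k^2)$.
\end{proof}

At a prescribed horizon, both rates of Corollary~\ref{cor:convex} are attained with memory one, by OGM-G and by OGM followed by OGM-G \cite{ogm,ogmg}.

\begin{remark}[what remains open]\label{rem:limits}
The condition $N\le K\sqrt\kappa$ cannot be dropped from Theorem~\ref{thm:main}. Gradient descent with long steps satisfies $\norm{\nabla f(x_n)}^2=O(n^{-p})\,L(f(x_0)-f(x_\star))$, with $p=\log_2(1+\sqrt2)$, when $n+1$ is a power of two \cite{gsw}. Restarting it with checkpoints gives a memory-one method with $\G(\N)=O(\kappa^{1/p})=O(\kappa^{0.79})$. Our constants $1/\delta$ and $\kappa_0$ grow like a tower of exponentials in $K$, so the theorem is an asymptotic statement, and it gives no polynomial rate of growth in Corollary~\ref{cor:anytime}(ii). We also do not know whether the worst single horizon in Corollary~\ref{cor:anytime}(i) must have a ratio of order $\kappa$. Adaptive and randomized methods are not covered.
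\end{remark}

\section{From guarantees to normalized certificates}
\label{sec:cert}

In this section and the next, the method may have any memory. After scaling and translation, $L=1$, $\mu=q$ and $x_0=0$.

\subsection{Certificates}

List the query points and the outputs in a single sequence $\xi_0,\dots,\xi_M$, with $M:=2N-1$, $\xi_{2k}:=x_k$ and $\xi_{2k-1}:=y_k$. We call its indices \emph{nodes}, and write $e_0,\dots,e_M$ for the canonical basis of $\R^{M+1}$. We regard $\nu$ as a probability vector on the odd nodes, and call the nodes $2k-1$ with $k\in Y$ \emph{marked}.

With $u_i:=\nabla f(\xi_i)$, the method reads $\xi=-Eu$, for a strictly lower-triangular matrix $E$ whose odd columns vanish. As in \cite{shuwang,vggt}, we use the variables
\[
g:=u-q\xi=(I+qE)u,\qquad z:=u-\xi=(I+E)u.
\]
Then $g_0=u_0$ and
\begin{equation}\label{eq:gz}
z=Wg,\qquad g=(1-q)u+qz,
\end{equation}
where $W:=(I+E)(I+qE)^{-1}$ is unit lower triangular. These relations are linear, so they also make sense when the $u_i$ are arbitrary real numbers. We then call $u\in\R^{M+1}$ an \emph{input} and $z$ its \emph{response}. An input need not come from a convex function.

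\begin{lemma}[certificate]\label{lem:cert}
Let $\Gamma>0$, and suppose that $\G(\nu)+2q\Gamma\,\G(Y)<1/3$. Then there is a matrix $\Lambda$ with negative off-diagonal entries and $\Lambda\one=\Lambda^\top\one=\nu$ such that, for every $g\in\R^{M+1}$ and $z=Wg$,
\begin{equation}\label{eq:cert}
\boxed{\;(\Lambda g)^\top z+\frac\kappa6\,g_0^2\ \ge\ \frac\kappa2\,(\nu^\top g)^2+\Gamma\sum_{i\text{ marked}}(g_i-qz_i)^2.\;}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

We fix such a certificate until the end of Section~\ref{sec:local}.

\subsection{Backward elimination}

The matrix $\Lambda$ is irreducibly diagonally dominant, and hence a nonsingular M-matrix. The same then holds for its Schur complements and their principal submatrices, all of which have nonnegative inverses \cite[Chapter~6]{bp}. Let $\Lambda^{(i)}$ be the Schur complement on $[0,i]$ obtained by eliminating the nodes $M,\dots,i+1$. Each elimination keeps the off-diagonal entries negative and the row and column sums nonnegative. Define an upper-triangular matrix $T$ and a unit lower-triangular matrix $C$ by
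\[
t_i:=\Lambda^{(i)}_{ii}>0,\qquad T_{ki}:=\Lambda^{(i)}_{ki},\qquad C_{ik}:=\Lambda^{(i)}_{ik}/t_i\qquad(k\le i).
\]
Then $\Lambda=TC$, as in \cite[Proposition~2.3]{gjp}, and $\Lambda^{(i)}$ is the product of the leading blocks of $T$ and $C$. Both factors have nonpositive off-diagonal entries and nonnegative inverses. With $\sigma:=C\one$,
\begin{equation}\label{eq:sums}
0\le\sigma_i\le1=\sigma_0,\qquad T\sigma=\nu,\qquad T^\top\one\ge0,\qquad\sum_i(T^\top\one)_i\,\sigma_i=1.
\end{equation}

\begin{lemma}[nonnegative vectors]\label{lem:positive}
(i) For all nodes $i$ and $k$, $0\le t_i(T^{-1})_{ik}\le1$. In particular, $t_i\sigma_i\le1$.\\
(ii) Let $\psi\ge0$, and suppose that the entries of $\Lambda\psi$ on $[j,M]$ are nonnegative and add up to at most $1$. Then $0\le\sqrt{t_i}\,(C\psi)_i\le\sqrt{\psi_i}$ for every $i\ge j$.
\end{lemma}

\begin{proof}
(i) The numbers $p_k:=t_i(T^{-1})_{ik}$ vanish for $k<i$, and satisfy $p_i=1$ and $t_kp_k=\sum_{l<k}p_l|T_{lk}|$ for $k>i$. Since $\sum_{l<k}|T_{lk}|\le t_k$, induction gives $p_k\le1$. The second claim follows from $\sigma=T^{-1}\nu$.

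(ii) Since $C\psi=T^{-1}\Lambda\psi$ and $T^{-1}$ is upper triangular, (i) gives $0\le t_i(C\psi)_i\le1$. Multiply this by $(C\psi)_i\le\psi_i$.
\end{proof}

\subsection{Normalized coordinates}

Let $D:=\Diag(t)$, and define
\[
\eta(g):=D^{1/2}Cg,\qquad\heta(z):=D^{-1/2}T^\top z,\qquad w:=\eta(\one).
\]
Then $(\Lambda g)^\top z=\eta(g)^\top\heta(z)$, and $w_i=\sqrt{t_i}\,\sigma_i$ lies between $0$ and $1$ by Lemma~\ref{lem:positive}(i). For all vectors $r$ and $z$,
\begin{equation}\label{eq:pairing}
r^\top z=\sum_i\sqrt{t_i}\,(T^{-1}r)_i\,\heta_i(z).
\end{equation}
The matrices $U:=D^{-1/2}T^\top WC^{-1}D^{-1/2}$ and $Z:=D^{1/2}CT^{-\top}D^{1/2}$ are unit lower triangular and satisfy
\begin{equation}\label{eq:UZ}
\heta(Wg)=U\eta(g),\qquad\eta(z)=Z\heta(z).
\end{equation}
Thus $U$ is the method in the new coordinates. All these maps are lower triangular, so if $g$ vanishes on $[0,a]$, then so do $Wg$, $\eta(g)$ and $\heta(g)$.

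\begin{lemma}[normalized method]\label{lem:normal}
(i) There are unit vectors $v_1,\dots,v_M$ with $U_{ij}=2\ip{v_i}{v_j}$ for $i>j\ge1$. If $g_0=0$, then $(\Lambda g)^\top Wg=\norm{\sum_{i\ge1}\eta_i(g)v_i}^2$.\\
(ii) All entries of $Z$ are at most $2$ in absolute value.\\
(iii) The points $P_j:=\sum_{1\le i\le j}w_iv_i$ satisfy $\norm{P_j-P_{j-1}}\le1$. If $\kappa\ge18$, then $M\ge\norm{P_M}\ge\sqrt{\kappa/18}$.
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:cert}, $\eta^\top U\eta\ge0$ whenever $\eta_0=0$. The symmetric part of $U$ on $[1,M]$ is therefore a Gram matrix with unit diagonal.

(ii) The matrix $\Lambda+\Lambda^\top$ is diagonally dominant, so $\heta(z)^\top Z\heta(z)=z^\top\Lambda z\ge0$ for every $z$. Hence the symmetric part of $Z$ is also a Gram matrix with unit diagonal.

(iii) The vector $g^0:=C^{-1}e_0$ has $g^0_0=1$ and $\Lambda g^0=t_0e_0$, so $\nu^\top g^0=\one^\top\Lambda g^0=t_0$. Also, $t_0=t_0\sigma_0\le1$. At $g^0$, \eqref{eq:cert} gives $t_0+\kappa/6\ge\kappa t_0^2/2$. Hence $t_0^2\le1/3+2/\kappa\le4/9$. The vector $g:=\one-g^0$ then has $\eta(g)=(0,w_1,\dots,w_M)$ and $\nu^\top g\ge1/3$, and~\eqref{eq:cert} gives $\norm{P_M}^2\ge\kappa/18$.
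\end{proof}

When $N=O(\sqrt\kappa)$, the path $P_0,\dots,P_M$ thus covers a distance proportional to its number of steps. This is the only way in which we use acceleration.

\section{Local responses of an arbitrary method}
\label{sec:local}

The memory constrains blocks of $E$, whereas Lemma~\ref{lem:normal} describes $U$, and the factors $T$ and $C$ that relate them may be dense. This is a real difficulty. For example, a method may return to an earlier query point and give huge coefficients of opposite signs to the two evaluations, so that its response to an input at only one of them means nothing. We construct inputs of short duration and averages of nearby points that are adapted to the certificate. We then show that a marked output barely reacts to these inputs.

Throughout this section, $J=(a,a+n]\subseteq[1,M]$ is a \emph{window} of $n$ nodes, $0<\beta\le1/10$, and $qn^2\le\beta/16$.

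\subsection{Inputs of short duration}

The matrix $Q:=C^{-1}\Diag(\sigma)$ is nonnegative and lower triangular, and its rows sum to one. Its column $j$ satisfies $\eta(Qe_j)=w_je_j$, so it selects one column of $U$. However, $Qe_j$ may be nonzero at all later nodes. The cost of truncating it is measured by
\[
F_{ij}:=Q_{ij}+\sqrt{t_i}\,\sum_{k<i}|C_{ik}|\,(Q_{kj}-Q_{ij})_+\qquad(j<i).
\]
The next bound holds even though the pivots $t_i$ may be arbitrarily large. Row $i$ of $Q$ is the law of the lowest node visited by a Markov chain started at $i$. When $t_i$ is large, this chain returns to $i$ many times, so its first step has little influence on this law.

\begin{lemma}[bounded rows]\label{lem:kernel}
For every node $i$, $\sum_{j<i}F_{ij}\le3$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

\begin{lemma}[truncated inputs]\label{lem:input}
Let $m\ge1$ be an integer and $\varepsilon:=\beta^2/(m+1)^2$. Let $j\in J$ satisfy $\sum_{i\in J,\,i>j+m}F_{ij}\le\beta$, and let $z^j$ be the response to the input
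\[
u^j:=\frac{(Qe_j-\varepsilon\one)_+}{1-q}.
\]
Then $z^j$ vanishes on $[0,a]$ and, for every $i\in J$,
\[
|\heta_i(z^j)-w_jU_{ij}|\le5\beta,\qquad|\heta_i(z^j)|\le3.
\]
\end{lemma}

\begin{proof}
Let $\psi:=\min(Qe_j,\varepsilon\one)$, entrywise, so that $(1-q)u^j=Qe_j-\psi$. The vectors $\psi$, $u^j$ and $z^j$ vanish below $j$. We first show that
\begin{equation}\label{eq:small}
\sum_{i\in J}|\eta_i(\psi)|\le2\beta.
\end{equation}

Both $\Lambda Qe_j=\sigma_jTe_j$ and $\Lambda(\varepsilon\one)$ are nonnegative on $[j,M]$. Since the off-diagonal entries of $\Lambda$ are negative, so is $\Lambda\psi$. Its sum over $[j,M]$ is $\sum_{k\ge j}(\sum_{i\ge j}\Lambda_{ik})\psi_k$, where the inner sums are nonnegative. Replacing $\psi$ by $Qe_j$ can only increase this sum, and gives $t_j\sigma_j\le1$. Lemma~\ref{lem:positive}(ii) therefore yields $0\le\eta_i(\psi)\le\sqrt\varepsilon$ for $i\ge j$. The nodes of $[j,j+m]$ thus contribute at most $\beta$ to~\eqref{eq:small}.

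For $i>j$, we have $(CQe_j)_i=0$ and $\sum_{k<i}|C_{ik}|\le1$, so
\[
(C\psi)_i=\sum_{k<i}|C_{ik}|\,(Q_{kj}-\varepsilon)_+-(Q_{ij}-\varepsilon)_+\le\sum_{k<i}|C_{ik}|\,(Q_{kj}-Q_{ij})_+.
\]
Hence $\eta_i(\psi)\le F_{ij}$, and the remaining nodes of $J$ also contribute at most $\beta$. This proves~\eqref{eq:small}.

By~\eqref{eq:gz}, $z^j=W(Qe_j-\psi+qz^j)$, and~\eqref{eq:UZ} gives
\[
\heta(z^j)=w_jUe_j-U\eta(\psi)+qUZ\heta(z^j).
\]
The rows in $J$ of this identity only involve the blocks of $U$ and $Z$ on $J\times J$, whose entries are at most $2$ in absolute value. With $h:=\max_{i\in J}|\heta_i(z^j)|$, we get
\[
|\heta_i(z^j)-w_jU_{ij}|\le4\beta+4qn^2h\le4\beta+\beta h/4\qquad(i\in J).
\]
Thus $h\le2+4\beta+\beta h/4$, so $h\le3$, and both claims follow.
\end{proof}

\subsection{Averages of nearby points}

By~\eqref{eq:sums}, the upper-triangular matrix $\Phi:=T\Diag(\sigma)$ has nonnegative row and column sums, and its entries add up to one. It thus describes a unit flow from lower to higher nodes, which we decompose into a random increasing path. The path starts at $i$ with probability $(\Phi^\top\one)_i$. From $k$, it moves to $i>k$ with probability $|\Phi_{ki}|/\Phi_{kk}$, and it stops with the remaining probability. Let $\mathcal R$ be the set of its nodes. By induction on $i$, $\Prob(i\in\mathcal R)=\Phi_{ii}$, so the path never reaches a node with $\Phi_{kk}=0$.

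\begin{lemma}[local averages]\label{lem:average}
Let $(\tau-\ell,\tau]\subseteq J$, and suppose that the probability that $\mathcal R$ meets $J$ but not $(\tau-\ell,\tau]$ is at most $\beta^2$. Then there is a vector $r^\tau\ge0$, supported on $(\tau-\ell,\tau]$ and with $\one^\top r^\tau\le1$, such that every $z$ that vanishes on $[0,a]$ satisfies
\[
\Bigl|(r^\tau)^\top z-\sum_{a<i\le\tau}w_i\heta_i(z)\Bigr|\le\beta\sum_{i\in J}|\heta_i(z)|.
\]
\end{lemma}

\begin{proof}
Let $\bar r$ be the sum of the columns $0,\dots,\tau$ of $\Phi$. Its entry $\bar r_k$ is the probability that $k$ is the largest element of $\mathcal R\cap[0,\tau]$. The vector $T^{-1}\bar r$ equals $\sigma$ on $[0,\tau]$ and vanishes elsewhere, so $\bar r^\top z=\sum_{a<i\le\tau}w_i\heta_i(z)$ by~\eqref{eq:pairing}.

Let $r^\tau$ and $r'$ be the restrictions of $\bar r$ to $(\tau-\ell,\tau]$ and to $(a,\tau-\ell]$. Then $\bar r^\top z=(r^\tau+r')^\top z$, and $\one^\top r'\le\beta^2$ by assumption. Lemma~\ref{lem:positive}(i) gives $t_i(T^{-1}r')_i\le\beta^2$, and we also have $0\le T^{-1}r'\le T^{-1}\bar r\le\one$. Hence $\sqrt{t_i}\,(T^{-1}r')_i$ lies between $0$ and $\beta$. It vanishes for $i>\tau$, so~\eqref{eq:pairing} applied to $r'$ gives the claim.
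\end{proof}

\subsection{Marked outputs}

\begin{lemma}[marked outputs are insensitive]\label{lem:output}
If $y\in J$ is a marked node and $z$ vanishes on $[0,a]$, then
\[
|z_y|\le\frac{2n}{\sqrt\Gamma}\sum_{i\in J}|\heta_i(z)|.
\]
\end{lemma}

\begin{proof}
Let $\zeta_i:=\sqrt{t_i}\,(T^{-1})_{iy}$ for $i\in(a,y]$, and $\zeta_i:=0$ otherwise. By~\eqref{eq:pairing}, $z_y=\zeta^\top\heta(z)$, so it suffices to show that $\zeta_i\le2n/\sqrt\Gamma$.

The vector $\psi$ with $\eta(\psi)=\zeta$ is nonnegative and vanishes on $[0,a]$, and $\Lambda\psi$ agrees with $e_y$ on $(a,M]$. Its largest entry is $\psi_y$. Indeed, at a maximizing node $i$ with $\psi_i>\psi_y$, we would have $0=(\Lambda\psi)_i=\nu_i\psi_i+\sum_{k\ne i}|\Lambda_{ik}|(\psi_i-\psi_k)>0$. Lemma~\ref{lem:positive}(ii) now gives $0\le\zeta_i\le\sqrt{\psi_y}$.

Since $W\psi$ vanishes on $[0,a]$, Lemma~\ref{lem:normal}(i) yields
\[
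(W\psi)_y=(\Lambda\psi)^\top W\psi=\Bigl\lVert\sum_i\zeta_iv_i\Bigr\rVert^2\le n^2\psi_y.
\]
As $qn^2\le1/2$, it follows that $\psi_y-q(W\psi)_y\ge\psi_y/2$. At $g=\psi$, \eqref{eq:cert} then gives $n^2\psi_y\ge\Gamma\psi_y^2/4$, that is, $\psi_y\le4n^2/\Gamma$.
\end{proof}

\section{The lower bound for memory one}
\label{sec:proof}

The memory enters only through the following fact: while its input vanishes, a memory-one method moves along a line, and this line contains its outputs.

\begin{lemma}[motion along a line]\label{lem:line}
Consider a memory-one method, an odd node $y$ and a node $b\ge y$. There are numbers $\phi_y,\dots,\phi_b$ and a linear form $s$ such that the response to every input $u$ that vanishes on $[y-1,b]$ satisfies
\[
z_i-z_y=\phi_i\,s(u)\qquad(y\le i\le b).
\]
\end{lemma}

\begin{proof}
Write $y=2k+1$, so that $\xi_{y-1}=x_k$, and let $s(u):=S_k$, which is a real number for scalar inputs. By~\eqref{eq:method}, as long as the input vanishes, the later stored values are fixed multiples of $S_k$. Each of $\xi_y,\dots,\xi_b$ is therefore $x_k$ plus a fixed multiple of $S_k$. On these nodes, $z_i=-\xi_i$.
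\end{proof}

We now prove Theorem~\ref{thm:main}. We first find a window in which the lemmas of Section~\ref{sec:local} apply and the path $P$ advances. In this window, two inputs and two averages give a nonsingular $2\times2$ matrix of responses, which contradicts Lemma~\ref{lem:line}.

\subsection{Choice of the constants}

Given $K\ge1$, let
\[
\alpha:=\frac1{9K},\qquad\theta:=\frac{\alpha^2}{32},\qquad\beta:=\frac1{\lceil100/\theta^2\rceil}.
\]
Define integers by $m_0:=1$ and
\[
H_p:=\frac{8(m_p+1)^2}{\beta^4},\qquad m_{p+1}:=m_p\,(2/\beta)^{H_p}\qquad(0\le p<3/\beta^2),
\]
and let $\bar n$ be the last term $m_{3/\beta^2}$. Set
\[
\Gamma:=(6\bar n/\beta)^2,\qquad\delta:=\frac1{25\Gamma}.
\]
Choose $\kappa_0\ge18$ such that every $\kappa\ge\kappa_0$ satisfies $q\bar n^2\le\beta/16$ and $\sqrt{\kappa/18}-\bar n\ge2\sqrt\kappa/9$. All these constants depend only on $K$.

Suppose that the assumptions of Theorem~\ref{thm:main} hold, that $|Y|\ge N-\delta\sqrt\kappa$, and that $\G(Y)<\delta\kappa$. Then $\G(\nu)+2q\Gamma\,\G(Y)<1/4+2/25<1/3$, so Lemma~\ref{lem:cert} provides a certificate. Let $M'$ be the largest multiple of $\bar n$ that does not exceed $M$. By Lemma~\ref{lem:normal}(iii) and $M\le2K\sqrt\kappa$,
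\begin{equation}\label{eq:advance}
M'\ge\norm{P_{M'}}\ge\frac{2\sqrt\kappa}9\ge\alpha M'.
\end{equation}
Since $\delta\le\beta/9$, at most $\delta\sqrt\kappa\le\beta M'/2$ odd nodes are unmarked.

\subsection{Choice of the window}

\emph{The scales.} We choose two scales by the pigeonhole principle, as in the energy-increment proofs of regularity lemmas. For $j\in[1,M']$, let $F_j(l,l')$ be the sum of $F_{ij}$ over the nodes $i\le M'$ with $l<i-j\le l'$. Let $\bar F(l,l')$ be its average over $j$. This quantity is additive over consecutive ranges $(l,l']$, and Lemma~\ref{lem:kernel} gives $\bar F(1,\bar n)\le3$. Hence $\bar F(m_p,m_{p+1})\le\beta^2$ for some $p$. Fix this $p$, and set
\[
m:=m_p,\qquad\varepsilon:=\frac{\beta^2}{(m+1)^2},\qquad l_h:=m\,(2/\beta)^h\quad(0\le h\le H_p).
\]

Each $l_h$ divides $M'$. Partition $[1,M']$ into consecutive blocks of $l_h$ nodes, and let $V_h$ be the expected fraction of these blocks that $\mathcal R$ meets. The partitions are nested, so $0\le V_0\le\dots\le V_{H_p}\le1$. There is therefore an index $h<H_p$ with
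\begin{equation}\label{eq:scale}
\bar F(l_h,l_{h+1})+(V_{h+1}-V_h)\le\frac4{H_p}=\frac{\beta^2\varepsilon}2.
\end{equation}
Set $n:=l_{h+1}\le\bar n$ and $\ell:=2l_h=\beta n\ge2$. From now on, the windows are the blocks of $n$ nodes. Each consists of $2/\beta$ \emph{subblocks} of $l_h$ nodes.

\emph{Regular nodes.} Call a node $j\in[1,M']$ \emph{regular} if
\begin{enumerate}
\item[(a)] $F_j(m,n)\le\beta$;
\item[(b)] $F_j(\ell,n)\le\varepsilon$;
\item[(c)] neither $j+\ell+2$ nor $j+\ell+3$ is an unmarked odd node.
\end{enumerate}
Each condition fails for at most $\beta M'$ nodes. For (a) and (b), this follows from Markov's inequality, with $\bar F(m,n)\le\beta^2$ and with~\eqref{eq:scale}. For (c), it follows from the bound on the unmarked odd nodes. Hence the fraction of windows with more than $\theta n/2$ irregular nodes is at most $6\beta/\theta$.

\emph{Porous windows.} Call a window \emph{porous} if, with probability greater than $\beta^2$, the set $\mathcal R$ meets it but misses one of its subblocks. The difference $V_{h+1}-V_h$ is the average over the windows of the probability that $\mathcal R$ meets the window minus the expected fraction of its subblocks that $\mathcal R$ meets. This term is nonnegative for every window and exceeds $\beta^3/2$ for a porous one. Since $V_{h+1}-V_h\le\beta^4/2$ by~\eqref{eq:scale}, the fraction of porous windows is at most $\beta$.

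\emph{Advancing windows.} Over the windows $(a,a+n]$, the ratio $\norm{P_{a+n}-P_a}/n$ is at most $1$, and its average is at least $\alpha$ by~\eqref{eq:advance}. It is thus at least $\alpha/2$ for a fraction at least $\alpha/2$ of the windows.

Since $6\beta/\theta+\beta\le7\theta/100<\alpha/2$, we can fix a window $J=(a,b]$, with $b=a+n$, that is not porous, contains at most $\theta n/2$ irregular nodes, and satisfies
\begin{equation}\label{eq:window}
\norm{P_b-P_a}\ge\alpha n/2.
\end{equation}

\subsection{A block of rank two}

For $j\le\tau$ in $J$, let
\begin{equation}\label{eq:X}
X(\tau,j):=w_j\sum_{i=j}^\tau w_iU_{ij}=\norm{P_\tau-P_{j-1}}^2-\norm{P_\tau-P_j}^2,
\end{equation}
where the equality follows from Lemma~\ref{lem:normal}(i). This quantity changes by at most $2$ when $\tau$ increases by one, and $|X(\tau,j)|\le2(\tau-j)+1\le2n$.

\emph{Two inputs.} Suppose that $a\le a'<\tau\le b$ and $\norm{P_\tau-P_{a'}}\ge\alpha n/4$. We claim that some regular node $j\in(a',\tau]$ has $X(\tau,j)\ge\theta n$. Indeed, by~\eqref{eq:X}, the sum of $X(\tau,j)$ over $j\in(a',\tau]$ telescopes to $\norm{P_\tau-P_{a'}}^2\ge2\theta n^2$. The irregular nodes contribute at most $\theta n^2$, and there are at most $n$ regular ones.

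Let $a'$ be the largest node in $[a,b]$ with $\norm{P_b-P_{a'}}\ge\alpha n/4$. The claim gives a regular node $j_2\in(a',b]$ with $X(b,j_2)\ge\theta n$. By the choice of $a'$ and~\eqref{eq:window}, $\norm{P_{j_2}-P_a}\ge\alpha n/4$. The claim then gives a regular node $j_1\in(a,j_2]$ with $X(j_2,j_1)\ge\theta n$.

\emph{Two averages.} Let $\tau_1:=j_2+4\ell$ and $\tau_2:=b$. We have $\tau_1\le b$, because $2(b-j_2)+1\ge\theta n\ge100\ell$. At $\tau_1$, the first input has had a large effect and the second has not had time to act. At $\tau_2$, the second input has had a large effect. Precisely, since $\ell=\beta n$,
\begin{equation}\label{eq:minor}
\begin{aligned}
X(\tau_1,j_1)&\ge(\theta-8\beta)n,&\qquad|X(\tau_1,j_2)|&\le9\beta n,\\
|X(\tau_2,j_1)|&\le2n,&X(\tau_2,j_2)&\ge\theta n.
\end{aligned}
\end{equation}
Each of the intervals $(\tau_1-\ell,\tau_1]$ and $(\tau_2-\ell,\tau_2]$ contains a subblock of $J$. As $J$ is not porous, Lemma~\ref{lem:average} provides vectors $r^{\tau_1}$ and $r^{\tau_2}$, both supported on $(j_2+3\ell,b]$.

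\emph{The output.} Let $y$ be the odd one of the nodes $j_2+\ell+2$ and $j_2+\ell+3$. It satisfies $y\le j_2+3\ell$, and it is marked by condition~(c). For $\tau\in\{\tau_1,\tau_2\}$ and $j\in\{j_1,j_2\}$, define
\[
\hat X(\tau,j):=(r^\tau)^\top\bigl(z^j-z^j_y\one\bigr),
\]
where $z^j$ is the response to the input $u^j$ of Lemma~\ref{lem:input}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We evaluate the determinant of the $2\times2$ matrix $\hat X$ in two ways.

First, let $j\in\{j_1,j_2\}$. By condition~(b), $Q_{ij}\le F_{ij}\le\varepsilon$ for $i\in(j+\ell,b]$. Both inputs therefore vanish on $(j_2+\ell,b]$, which contains $[y-1,b]$. Both averages are supported on $[y,b]$, so Lemma~\ref{lem:line} gives $\hat X(\tau,j)=\bigl(\sum_ir^\tau_i\phi_i\bigr)\,s(u^j)$. Hence $\det\hat X=0$.

Second, Lemma~\ref{lem:input} applies by condition~(a), and gives $\sum_{i\in J}|\heta_i(z^j)|\le3n$. Lemmas~\ref{lem:average}, \ref{lem:input} and~\ref{lem:output} then give, in this order,
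\[
\begin{gathered}
\Bigl|(r^\tau)^\top z^j-\sum_{a<i\le\tau}w_i\heta_i(z^j)\Bigr|\le3\beta n,
\qquad
\Bigl|\sum_{a<i\le\tau}w_i\heta_i(z^j)-X(\tau,j)\Bigr|\le5\beta n,\\
|z^j_y|\le\frac{6n^2}{\sqrt\Gamma}\le\beta n.
\end{gathered}
\]
Thus $|\hat X(\tau,j)-X(\tau,j)|\le9\beta n$. With~\eqref{eq:minor}, $\theta\le1/32$ and $\beta\le\theta^2/100$, we obtain
\[
\frac{\det\hat X}{n^2}\ge(\theta-17\beta)(\theta-9\beta)-18\beta\,(2+9\beta)\ge\theta^2-55\beta>0.
\]
This contradiction shows that $\G(Y)\ge\delta\kappa$.
\end{proof}

\appendix

\section{Proof for Section~\ref{sec:results}}
\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Take $L=1$. In this appendix only, write $g_k:=\nabla f(x_k)$, $x_k^+:=x_k-g_k$ and $h_k:=f(x_k)-\frac12\norm{g_k}^2$. Smoothness gives $h_k\ge f(x_\star)$, and the interpolation inequalities of smooth convex functions \cite{thg} read
\[
I_{ij}:=h_i-h_j-\ip{g_j}{x_i^+-x_j^+}\ge0.
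\]
The weights $a_k$ of~\eqref{eq:params} increase with $k$. Let $\Delta_k:=a_{k+1}-a_k=2/\bigl((n_k-1)n_k(n_k+1)\bigr)$, so that $s_k=\sum_{i<k}\Delta_ig_i$. We also use this formula to define $s_{N+1}$. Since $x_{k-1}^+-x_k^+=\gamma_ks_k+g_k$,
\begin{equation}\label{eq:combination}
0\le\sum_{k=1}^Na_kI_{k-1,k}+\sum_{k=0}^{N-1}\Delta_kI_{N,k}
=a_0(h_0-h_N)+\sum_{k=1}^N\ip{s_k-a_kg_k}{\gamma_ks_k+g_k}.
\end{equation}
Let $B_k:=(n_k-5)n_k(n_k+1)(n_k+2)/8$, so that $B_{N+1}=0$. For $0\le k\le N$, substituting $n_{k+1}=n_k-1$ gives
\[
B_k-B_{k+1}=\gamma_k,\qquad
2B_{k+1}\Delta_k=\frac{n_k-6}2=a_k\gamma_k-1,\qquad
B_{k+1}\Delta_k^2=\frac{(n_k-6)\,a_k}{2(n_k-1)}\le\frac{a_k}2.
\]
Hence
\[
\ip{s_k-a_kg_k}{\gamma_ks_k+g_k}\le B_k\norm{s_k}^2-B_{k+1}\norm{s_{k+1}}^2-\frac{a_k}2\norm{g_k}^2.
\]
Insert this in~\eqref{eq:combination} and use $B_1\norm{s_1}^2\le\frac12a_0\norm{g_0}^2$ to get
\[
\frac12\sum_{k=1}^Na_k\norm{g_k}^2\le a_0\bigl(f(x_0)-h_N\bigr).
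\]
This implies~\eqref{eq:weighted}. Since $a_N\ge a_0$, it also implies $f(x_N)\le f(x_0)$.

On $\Fcl$, we have $2L(f(x_0)-f(x_\star))\le\kappa\norm{\nabla f(x_0)}^2$. As $a_k\ge a_0$, this gives $\G([1,N])\le\kappa$. Moreover, $\G_N\le\kappa a_0/a_N=42\kappa/((N+6)(N+7))$, which is at most $42/169<1/4$ for $N=\lfloor13\sqrt\kappa\rfloor$.
\end{proof}

\section{Proofs for Sections~\ref{sec:cert} and~\ref{sec:local}}

\subsection{Existence of the certificate}
\label{app:cert}

The argument is the usual duality of Performance Estimation \cite{thg}, which we write out because our criterion involves several outputs.

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $\omega_i:=\nu_i+2q\Gamma$ at the marked nodes and $\omega_i:=\nu_i$ at the others. Take vectors $g_0,\dots,g_M\in\R^{M+1}$, not all zero, and let $u_i$, $\xi_i$ and $z_i$ be the corresponding vectors. We claim that at least one of the quantities
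\begin{equation}\label{eq:alternatives}
\frac13\norm{u_0}^2-\sum_i\omega_i\norm{u_i}^2,
\qquad
\sum_i\ip{g_i-g_{\pi(i)}}{z_i}\quad(\pi\text{ a permutation of }[0,M])
\end{equation}
is positive.

Suppose that all the sums indexed by $\pi$ are nonpositive. Then the pairs $(-z_i,g_i)$ are cyclically monotone, so some convex piecewise affine function $h$ has $g_i\in\partial h(-z_i)$ for all $i$ \cite[Theorem~24.8]{rockafellar}. Its Moreau envelope $\tilde h(x):=\min_{x'}\{h(x')+\frac12\norm{x-x'}^2\}$ is convex and $1$-smooth, and it has the gradient $g_i$ at $g_i-z_i=(1-q)\xi_i$. The function
\[
f(x):=\frac q2\norm x^2+\frac{\tilde h\bigl((1-q)x\bigr)}{1-q}
\]
thus belongs to $\mathcal F_{q,1}$ and satisfies $\nabla f(\xi_i)=u_i$. The points $\xi_i$ are therefore those of the method on $f$. If $u_0$ were zero, the method would stay at $x_0$ and all $g_i$ would vanish. Hence $u_0\ne0$, and the assumption of the lemma makes the first quantity in~\eqref{eq:alternatives} positive. This proves the claim.

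The quantities~\eqref{eq:alternatives} are finitely many linear functions of the Gram matrix of $g_0,\dots,g_M$. Their maximum is positive on the compact convex set of positive semidefinite matrices of trace one. By the minimax theorem, some convex combination of them is positive on this set, that is, it is a positive definite quadratic form. This property survives a small increase of all the weights, so we may take them positive. Scale them so that the first weight is $\kappa(1-q)^2/2$. For scalar $g_i$, with $(1-q)u_i=g_i-qz_i$, we obtain
\[
(\Lambda^\circ g)^\top z+\frac\kappa6\,g_0^2\ \ge\ \frac\kappa2\sum_i\nu_i(g_i-qz_i)^2+\Gamma\sum_{i\text{ marked}}(g_i-qz_i)^2,
\]
where $\Lambda^\circ$ has negative off-diagonal entries and zero row and column sums. Finally, $\frac\kappa2(g_i-qz_i)^2\ge\frac\kappa2g_i^2-g_iz_i$ and $\sum_i\nu_ig_i^2\ge(\nu^\top g)^2$. The matrix $\Lambda:=\Lambda^\circ+\Diag(\nu)$ therefore satisfies~\eqref{eq:cert}.
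\end{proof}

\subsection{The Markov chain of a certificate}
\label{app:kernel}

Schur complements of matrices such as $\Lambda$ classically describe a Markov chain observed on a subset of its states \cite{meyer}. We use this correspondence to interpret $Q$ and $t_i$.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Fix $i\ge1$, and write $\Lambda':=\Lambda^{(i)}$. Consider the Markov chain on $[0,i]$ that moves from $k$ to $l\ne k$ with probability $|\Lambda'_{kl}|/\Lambda'_{kk}$, and stops with the remaining probability. Since $\Lambda'$ is a nonsingular M-matrix, the chain stops almost surely. From $i$, it moves to $k$ with probability $|C_{ik}|$.

\emph{The lowest node.} We claim that row $k$ of $Q$ is the law of the lowest node visited by the chain started at $k\le i$. Fix $j\le i$, and let $h_k$ be the probability that this node is at least $j$. Conditioning on the first step gives
\[
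h_k=0\quad(k<j),\qquad(\Lambda'h)_k=(\Lambda'\one)_k\quad(j\le k\le i).
\]
These equations determine $h$, because the principal submatrices of $\Lambda'$ are nonsingular. The vector with entries $\sum_{l\ge j}Q_{kl}$ also solves them. Indeed, it vanishes below $j$, its image under $C$ agrees with $\sigma=C\one$ on $[j,i]$, and $T$ is upper triangular. This proves the claim.

\emph{The returns.} Let $\psi:=(\Lambda')^{-1}e_i$. The expected number of visits to $i$ of the chain started at $k$ is $t_i\psi_k$, so $\psi_k\le\psi_i$. The column sums of $\Lambda'$ are nonnegative, and they add up to $\sum_{k\le i}(T^\top\one)_k\sigma_k\le1$ by~\eqref{eq:sums}. Hence $1=\one^\top\Lambda'\psi\le\psi_i$. The probability $p$ that the chain started at $i$ never returns to $i$ therefore satisfies
\[
p=\frac1{t_i\psi_i}\le\frac1{t_i}.
\]

\emph{The coupling.} Start the chain at $i$, and let $\chi$ be the lowest node that it visits. If it returns to $i$, let $\chi'$ be the lowest node that it visits from its first return on. Otherwise, draw $\chi'$ independently from row $i$ of $Q$. Given that the first step leads to $k$, the laws of $\chi$ and $\chi'$ are the rows $k$ and $i$ of $Q$. Since $\sum_j(Q_{kj}-Q_{ij})_+$ is the total variation distance between these rows,
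\[
\sum_{k<i}|C_{ik}|\sum_j(Q_{kj}-Q_{ij})_+\le\Prob(\chi\ne\chi').
\]
The chain returns exactly $l$ times with probability $p(1-p)^l$. Given this event with $l\ge1$, its $l$ loops at $i$ are independent and identically distributed. The event $\chi\ne\chi'$ requires the first loop to go strictly lower than all the others, which has probability at most $1/l$. Hence
\[
\Prob(\chi\ne\chi')\le p+p\sum_{l\ge1}\frac{(1-p)^l}l=p\Bigl(1+\ln\frac1p\Bigr)\le2\sqrt p\le\frac2{\sqrt{t_i}}.
\]
Together with $\sum_{j<i}Q_{ij}\le1$, this gives $\sum_{j<i}F_{ij}\le3$.
\end{proof}

\end{document}
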